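# When Is Feedback Free? Minimax Closed Loop Identification of Infinite Impulse Responses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine what arbitrary feedback costs when an infinite impulse response is identified from $T$ samples. The noise is Gaussian with unit variance, the coefficients lie in a Sobolev ball of smoothness $s>5/2$, and the regressor signals are bounded by $\log T$. The feedback law is unknown and may depend on the plant. With one input and white noise, feedback costs nothing. If the final Gram matrix of order $\sqrt T$ is at least $\alpha TI$, an explicit map turns the data into the impulse response plus independent Gaussian errors of variance $(1+o(1))/(\alpha T)$, up to vanishing total variation. The constant is optimal, and open loop order selection carries over without knowledge of the decay rate. This fails if the noise spectrum is unknown or if there is a second input. Under the same excitation condition, with $\alpha<1$, the first Markov parameter alone then has minimax squared error $T^{-2s/(2s+1)+o(1)}$, the rate for the whole response. If, after a burn-in, the Gram matrices stay between $(1-\kappa)tI$ and $(1+\kappa)tI$, the error is $T^{-1+\kappa/(2s+1)+o(1)}$. The conditioning of the data thus sets the exponent of the rate.**

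***Index Terms*—Closed Loop System Identification, Model Selection, Minimax Rates, Asymptotic Equivalence**

## I. Introduction

Order selection rules such as Akaike's criterion [3] and the tests of Beheshti and Dahleh [2] rely on the Gaussian distribution of open loop estimation errors. Feedback destroys that distribution. Jones and Dahleh [1] therefore proposed to minimize a self normalized error bound, valid when inputs depend on past outputs and noise. Their rule needs a known envelope for the impulse response, and they argue that some such knowledge is indispensable. They prove no minimax lower bound, and leave infinite responses with process noise to future work.

Behind their work lies a basic question. Are closed loop data worth as much as open loop data with the same excitation? We show that the answer depends on the structure of the model. The table gives the minimax squared error for the first Markov parameter, under the assumptions of section III.

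| | Excitation at the final time | Two sided excitation along the run |
|---|---|---|
| One input, white noise | $O(1/T)$ | $O(1/T)$ |
| Unknown noise spectrum, or two inputs | $T^{-1+1/(2s+1)+o(1)}$ | $T^{-1+\kappa/(2s+1)+o(1)}$ |

The first row follows from a stronger statement: the closed loop record can be converted into a Gaussian open loop experiment, in the sense of asymptotic equivalence [16]. This settles the minimax problem for all bounded losses at once. The lower bounds in the second row use a dithered linear controller that is retuned $O(\log T)$ times with knowledge of the plant.

Nonparametric rates in open loop were studied by Goldenshluger [5]. High order predictor models were analyzed by Ljung and Wahlberg [6] and, in finite time under a fixed linear controller, by Lee and Lamperski [7]. The recent work [8] uses the injected excitation as an instrument. For general feedback, the normal limit of Lai and Wei [9] needs a fixed dimension and an asymptotically deterministic Gram matrix. The inequality in [4] needs neither, but it charges the full model dimension to each coefficient.

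The closest work concerns adaptive linear regression. Deshpande et al. [10] and Khamaru et al. [11] correct least squares with predictable weights, and our estimators have that form. The lower bounds in [11] and [12] show that a dimension factor is unavoidable for unrestricted regressors. Lin et al. [13] reduce it when most covariates are independent of the past. In our problem every regressor is subject to feedback, but all are shifts of one or two signals. We show that the dimension factor disappears with one signal and survives with two.

Several other ideas are borrowed. Stopping at a fixed amount of information is used by Lai and Siegmund [14], and we apply it to Welch's spectral estimate [15]. Excitation by switching between regulators is classical [17]. The weights in section V resemble the barrier method of [18], and the walk used there resembles the staircase laminates of [19].

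Section II fixes notation and section III formulates the problem. Section IV treats one input with white noise, section V treats the other two models, and section VI concludes.

## II. Notation and Preliminaries

All signals vanish for $t\le0$. We observe inputs and outputs of

$$y_t=\sum_{i\ge1}\theta_i^\top z_{t-i}+e_t,\qquad t=1,\dots,T. \tag{1}$$

The signals are adapted to a filtration $(\mathcal F_t)$, and $e_t\sim N(0,1)$ is independent of $\mathcal F_{t-1}$. A *feedback law* is any rule, possibly randomized, that produces adapted inputs. There are three models.

1. **One input, white noise.** Here $z_t=u_t\in\mathbb R$ and $\theta_i=g_i$.
2. **One input, unknown noise spectrum.** Here $z_t=(u_t,y_t)$. If the two components of $\theta$ have transfer functions $B$ and $A$, then (1) is the predictor form of $y=Gu+He$, with $G=B/(1-A)$ and $H=1/(1-A)$.
3. **Two inputs, white noise.** Here $z_t\in\mathbb R^2$ is the input.

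In each model the first entry of $\theta_1$ is the first Markov parameter of the plant, from its first input. We call it $g_1$. Fix $s>5/2$ and $R>0$, and let

$$\Theta=\Big\{\theta:\sum_i i^{2s}|\theta_i|^2\le R^2\Big\}.$$

Every exponentially decaying sequence lies in such a ball.

The regressor and Gram matrix of order $k$ are

$$x_{k,t}=(z_{t-1}^\top,\dots,z_{t-k}^\top)^\top,\qquad V_{k,t}=\sum_{j\le t}x_{k,j}x_{k,j}^\top .$$

We set

$$m=\lfloor T^{1/4}/\log^3T\rfloor,\qquad M=\lfloor\sqrt T\rfloor,\qquad \delta=1/\log T,$$

and abbreviate $x_t=x_{m,t}$, $V_t=V_{m,t}$ and $\theta^m=(\theta_1,\dots,\theta_m)$. Then $y_t=x_t^\top\theta^m+N_t+e_t$, where $N_t$ is the truncation term. If $\theta\in\Theta$ and $\max_t|z_t|\le\log T$, Cauchy–Schwarz gives, for some $c_0>0$,

$$\|N\|^2\le CT\,m^{1-2s}\log^2T\le T^{-c_0}. \tag{2}$$

Throughout, $T$ is large, and constants $C$ do not depend on $T$, $\theta$ or the feedback law. We write $\zeta=e^{-\mathrm i\omega}$, and $\int$ is the average over $\omega\in[-\pi,\pi]$. A filter $f$ has transfer function $F=\sum_kf_k\zeta^k$.

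If a set of regressors involves only samples from an interval $\mathcal I$, Parseval's identity bounds their Gram matrix:

$$\Big\|\sum x_{k,t}x_{k,t}^\top\Big\|\le\sup_\omega\Big|\sum_{t\in\mathcal I}z_t\zeta^t\Big|^2. \tag{3}$$

**Lemma II.1.** *Let $z_1,\dots,z_T$ be independent standard Gaussian vectors in $\mathbb R$ or $\mathbb R^2$. With probability at least $1-T^{-2}$, for all intervals $\mathcal I\subset[1,T]$ and all $k\le T$,*

$$\sup_\omega\Big|\sum_{t\in\mathcal I}z_t\zeta^t\Big|^2\le C|\mathcal I|\log T,\qquad \Big\|\sum_{t\in\mathcal I}x_{k,t}x_{k,t}^\top-|\mathcal I|I\Big\|\le C\big(k+\sqrt{k|\mathcal I|}\big)\log T .$$

*Proof.* The first bound follows from Gaussian tails and a union bound over intervals and a polynomially fine grid of frequencies.

For the second, replace $z$ by $z1_{\mathcal I}$ and sum over all integers $t$. This affects only two runs of at most $k$ rows. By (3) and the first bound, the matrix changes by at most $Ck\log T$. The new matrix is block Toeplitz with symbol

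$$\sum_{t,t'\in\mathcal I,\ |t-t'|<k}z_tz_{t'}^\top\zeta^{t-t'},$$

whose mean is $|\mathcal I|I$. Each entry is a Gaussian quadratic form whose coefficient matrix has Frobenius norm at most $\sqrt{2k|\mathcal I|}$. Such forms have exponential tails on that scale, and the same union bound applies. □

## III. Motivation and Problem Formulation

We use two excitation conditions, both of which can be checked from the data.

**Condition $\mathcal A(\alpha)$.** We have $\max_t|z_t|\le\log T$ and $V_{M,T}\succeq\alpha TI$, where $\alpha>0$.

**Condition $\mathcal B(\kappa)$.** We have $\max_t|z_t|\le\log T$ and

$$(1-\kappa)tI\preceq V_{k,t}\preceq(1+\kappa)tI\qquad\text{for }\sqrt T\le t\le T,\ k\le t^\nu .$$

Here $0<\kappa<1$, and $\nu\in[1/2,1)$ is arbitrary but fixed.

Condition $\mathcal B(\kappa)$ implies $\mathcal A(1-\kappa)$. It is a version of Assumption IV.5 of [1] with constants that do not depend on the order. Centering the bounds at $t$ is a choice of input units in Models 1 and 3. In Model 2 it also ties the output power to the noise variance.

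A pair consisting of $\theta\in\Theta$ and a feedback law is *admissible* if the condition under discussion holds with probability at least $1-1/T$. Estimators do not know the pair. The minimax squared error $\mathcal R_T$ is the infimum of all $\rho$ for which some estimator satisfies

$$\mathbb P(|\hat g_1-g_1|^2>\rho)\le1/4\quad\text{for every admissible pair.}$$

To see where the difficulty lies, take a preliminary estimate $\tilde\theta$, a vector $\phi$, and weights $w_t$ that are $\mathcal F_{t-1}$-measurable. As an estimate of $\phi^\top\theta^m$, the quantity $\phi^\top\tilde\theta+\sum_tw_t(y_t-x_t^\top\tilde\theta)$ has error

$$\sum_tw_t(e_t+N_t)+\Big(\phi-\sum_tw_tx_t\Big)^{\!\top}(\tilde\theta-\theta^m). \tag{4}$$

We need weights of small energy with $\sum_tw_tx_t\approx\phi$, chosen without seeing future inputs.

Informally, with one signal the information at each frequency is a number, and we can stop collecting it when it reaches $\alpha T$. With two signals it is a $2\times2$ matrix. A controller can rotate the excited direction, and then no stopping rule produces a prescribed matrix.

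## IV. Model Selection With One Input and White Noise

The preliminary estimate, in all three models, rests on the following result.

**Theorem IV.1** (Abbasi-Yadkori, Pál and Szepesvári [4])**.** *For deterministic $\Lambda\succ0$, with probability at least $1-1/T$,*

$$\Big\|\sum_tx_te_t\Big\|^2_{(V_T+\Lambda)^{-1}}\le\log\det(I+\Lambda^{-1}V_T)+2\log T .$$

The ridge estimate $\tilde\theta=(V_T+\Lambda)^{-1}\sum_tx_ty_t$ satisfies

$$\|\tilde\theta-\theta^m\|_{V_T+\Lambda}\le\Big\|\sum_tx_te_t\Big\|_{(V_T+\Lambda)^{-1}}+\|N\|+\|\theta^m\|_\Lambda .$$

Under $\mathcal A(\alpha)$ we have $V_T\succeq\alpha TI$, and the diagonal entries of $V_T$ are at most $T\log^2T$. We bound the determinant by Hadamard's inequality. For an admissible pair, each of the following then holds with probability at least $1-2/T$:

$$T|\tilde\theta-\theta^m|^2\le Cm\log T\qquad\text{if }\Lambda=I, \tag{5}$$

$$T|\tilde\theta-\theta^m|^2\le CT^{1/(2s+1)}\log T\qquad\text{if }\Lambda\text{ is diagonal with entry }T^{1/(2s+1)}i^{2s}\text{ at lag }i. \tag{6}$$

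For (6) we used $\sum_i\log(1+xi^{-2s})\le Cx^{1/(2s)}$.

The next lemma is deterministic. It is the step that needs a single signal.

**Lemma IV.2.** *In Model 1, let $\lambda=\alpha T$. There are vectors $W_t\in\mathbb R^m$, computed from $\alpha$, $T$ and $u_1,\dots,u_{t-1}$, such that*

$$\sum_tW_tW_t^\top\preceq\frac{1+24\delta}{\lambda}I\ \text{ for every input},\qquad \Big\|I-\sum_tW_tx_t^\top\Big\|^2\le CT^{-1/4}\ \text{ under }\mathcal A(\alpha).$$

*Proof.* We compute everything from inputs clipped to $[-\log T,\log T]$, which changes nothing under $\mathcal A(\alpha)$. Thus $|x_t|\le X:=\sqrt m\log T$. We construct weights $w_t$ that are linear in $\phi\in\mathbb R^m$, and define $W_t$ by $w_t=\phi^\top W_t$. In the bounds we take $|\phi|=1$.

*Step 1: stop each frequency at information $\lambda$.* Let $h_i\propto\sin(\pi i/(M+1))$ for $1\le i\le M$, and $h_i=0$ otherwise, with $\sum h_i^2=1$. Then $\sum_i(h_{i+1}-h_i)^2\le\pi^2/M^2$. For a sequence $a$ define

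$$\mathcal S_ta=\sum_jh_{t-j}a_j\zeta^j,\qquad U_t=\mathcal S_tu .$$

Under $\mathcal A(\alpha)$ we have $\sum_{t\le T}|U_t(\omega)|^2\ge\lambda$ for every $\omega$, since this sum is the Hermitian form of $V_{M,T}$ at a unit vector. Define even functions $\gamma_t(\omega)\in[0,1]$, equal to zero where $U_t=0$, by

$$\sum_{j\le t}\gamma_j|U_j|^2=\min\Big(\lambda,\sum_{j\le t}|U_j|^2\Big).$$

Let $\Phi$ be the transfer function of $\phi$. Define $b_t\in\mathbb R^m$ and $q_t\ge0$ by

$$b_t^\top f=\frac1\lambda\int\gamma_t\Phi U_t\,\overline{\mathcal S_t(f*u)}\quad(f\in\mathbb R^m),\qquad q_t^2=\frac1{\lambda^2}\int\gamma_t^2|\Phi U_t|^2 .$$

Both depend only on inputs before time $t$. The definition of $\gamma_t$, together with Cauchy–Schwarz and Parseval, gives

$$\sum_tq_t^2\le\frac1\lambda,\qquad |b_t^\top f|\le q_t\Big(\sum_jh_{t-j}^2(x_j^\top f)^2\Big)^{1/2}. \tag{7}$$

Filtering almost commutes with $\mathcal S_t$:

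$$\mathcal S_t(f*u)-FU_t=\sum_{k\le m}f_k\zeta^k\sum_j(h_{t-j-k}-h_{t-j})u_j\zeta^j .$$

The $L^2$ norm of this difference is at most

$$\frac{\pi\log T}{M}\sum_kk|f_k|\le\frac{\pi m^{3/2}\log T}{M}|f| .$$

Under $\mathcal A(\alpha)$ we have $\lambda^{-1}\sum_t\int\gamma_t|U_t|^2\Phi\bar F=\phi^\top f$. Cauchy–Schwarz and (7) then yield

$$\Big|\phi-\sum_tb_t\Big|^2\le\frac T\lambda\cdot\frac{\pi^2m^3\log^2T}{M^2}\le CT^{-1/4}. \tag{8}$$

*Step 2: make the weights predictable.* The vector $b_t$ is a combination of regressors that are already in the past at time $t$. We reproduce it using later regressors. Put $\eta=\delta/(MX^2)$, let $\rho_t=0$ for $t\le0$, and set

$$w_t=\eta\,x_t^\top\rho_{t-1},\qquad \Delta_t=b_t-w_tx_t,\qquad \rho_t=\rho_{t-1}+\Delta_t .$$

Expanding $|\rho_t|^2$ and summing gives

$$\eta|\rho_T|^2+2\|w\|^2=2\eta\sum_tb_t^\top\rho_{t-1}+\eta\sum_t|\Delta_t|^2 . \tag{9}$$

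By (7), $|\Delta_t|\le X(q_t+|w_t|)$. For $t-M\le j<t$,

$$|\eta x_j^\top\rho_{t-1}-w_j|\le\eta X\sum_{i=t-M}^{t-1}|\Delta_i| .$$

Apply (7) with $f=\eta\rho_{t-1}$, and sum over $t$ using Cauchy–Schwarz. Since $\sum_t\sum_jh_{t-j}^2w_j^2\le\|w\|^2$, we obtain

$$\eta\sum_t|b_t^\top\rho_{t-1}|\le\|q\|\big(\|w\|+\delta(\|q\|+\|w\|)\big).$$

The right side of (9) is therefore at most $2\|q\|\|w\|+3\delta(\|q\|+\|w\|)^2$. It follows that

$$\eta|\rho_T|^2+(1-6\delta)\|w\|^2\le(1+6\delta)\|q\|^2 .$$

For $\delta\le1/12$ this gives $\|w\|^2\le(1+24\delta)/\lambda$ and $|\rho_T|^2\le2/(\eta\lambda)\le CT^{-1/4}$. Finally, $\phi-\sum_tw_tx_t=\phi-\sum_tb_t+\rho_T$, so (8) completes the proof. □

Let $\mathbb G_{g,\sigma}$ be the law of the sequence $(g_i+\sigma\xi_i)_{i\ge1}$, where the $\xi_i$ are independent standard Gaussians. Put

$$\sigma_+^2=\frac{1+25\delta}{\alpha T},\qquad \sigma_-^2=\frac1{(1+2\delta)\alpha T}.$$

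**Theorem IV.3.** *Consider Model 1 with $s>5/2$, under condition $\mathcal A(\alpha)$.*

*(a) There is a randomized function $Z$ of the data, depending only on $\alpha$ and $T$, whose law is within total variation $o(1)$ of $\mathbb G_{g,\sigma_+}$, uniformly over admissible pairs.*

*(b) There is a deterministic input satisfying $\mathcal A(\alpha)$ whose outputs can be simulated from a sample of $\mathbb G_{g,\sigma_-}$, within total variation $o(1)$, uniformly over $g\in\Theta$.*

*Hence, for any loss with values in $[0,1]$, the minimax risk over admissible pairs lies, up to $o(1)$, between the minimax risks over $\Theta$ for $\mathbb G_{g,\sigma_-}$ and $\mathbb G_{g,\sigma_+}$.*

*Proof.* (a) Take $\tilde\theta$ from (5). Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$, independent of the data. Define

$$\Omega=\frac{1+24\delta}{\lambda}I-\sum_tW_tW_t^\top\succeq0,$$

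$$(Z_1,\dots,Z_m)^\top=\tilde\theta+\sum_tW_t(y_t-x_t^\top\tilde\theta)+\Omega^{1/2}\xi+\sqrt{\delta/\lambda}\,\xi' .$$

By (4), this vector equals $\theta^m+S+\Delta+\sqrt{\delta/\lambda}\,\xi'$, where

$$S=\sum_tW_te_t+\Omega^{1/2}\xi,\qquad \Delta=\sum_tW_tN_t+\Big(I-\sum_tW_tx_t^\top\Big)(\tilde\theta-\theta^m).$$

For every $\phi$, the process $\exp\sum_{j\le t}\big(\mathrm i\,\phi^\top W_je_j+\tfrac12(\phi^\top W_j)^2\big)$ is a bounded martingale with mean one. Integrating out $\xi$ therefore gives

$$\mathbb Ee^{\mathrm i\phi^\top S}=e^{-(1+24\delta)|\phi|^2/(2\lambda)} .$$

So $S$ is exactly Gaussian, whatever the feedback, and $S+\sqrt{\delta/\lambda}\,\xi'\sim N(0,\sigma_+^2I)$.

By (2), (5) and Lemma IV.2, with probability at least $1-2/T$,

$$\lambda|\Delta|^2\le CT^{-c_0}+CT^{-1/4}m\log T\le C\delta^2 .$$

Conditionally on everything except $\xi'$, deleting $\Delta$ changes the law by at most $|\Delta|\sqrt{\lambda/\delta}$ in total variation. On the event above this is at most $C\sqrt\delta\to0$.

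For $i>m$, let the $Z_i$ be independent $N(0,\sigma_+^2)$ variables. This costs at most $Rm^{-s}/\sigma_+\to0$ in total variation.

(b) Take a sequence satisfying the bounds of Lemma II.1 and multiply it by $\sqrt{\alpha(1+\delta)}$. It satisfies $\mathcal A(\alpha)$, and $V_T\preceq\sigma_-^{-2}I$. Let $U$ have rows $x_t^\top$. Given $Z'\sim N(\theta^m,\sigma_-^2I)$ and an independent standard Gaussian $\xi\in\mathbb R^T$,

$$UZ'+(I-\sigma_-^2UU^\top)^{1/2}\xi\sim N(U\theta^m,I).$$

This law is within $\|N\|\to0$ of the law of the outputs.

The statement about risks follows by composing decision rules with the two maps. □

In particular, Akaike's criterion applied to $Z$ has the efficiency known in open loop [20].

**Corollary IV.3.1.** *In the setting of Theorem IV.3, $\sqrt{\alpha T}(Z_1-g_1)$ is asymptotically standard normal, so $\mathcal R_T=O(1/T)$. Let*

$$\hat k=\arg\min_{0\le k\le m}\sum_{i\le k}(2\sigma_+^2-Z_i^2),\qquad \hat g=(Z_1,\dots,Z_{\hat k},0,\dots).$$

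*For each $\epsilon>0$, uniformly over admissible pairs, with probability at least $1-\epsilon-o(1)$,*

$$\|\hat g-g\|_2^2\le(1+\epsilon)\min_k\Big(\sum_{i>k}g_i^2+\frac k{\alpha T}\Big)+\frac{C_\epsilon}T .$$

*Proof.* By the theorem we may assume $Z_i=g_i+\sigma_+\xi_i$, which gives the first claim. Put

$$\rho(k)=\sum_{i>k}g_i^2+k\sigma_+^2,\qquad E_k=\sigma_+^2\sum_{i\le k}(\xi_i^2-1),\qquad E_k'=2\sigma_+\sum_{i>k}g_i\xi_i .$$

The loss at order $k$ is $\rho(k)+E_k$. Up to a term independent of $k$, the criterion is $\rho(k)-E_k+E'_k$.

The sequence $E_k'/(2\sigma_+^2)$ has the law of a Brownian motion sampled at times $\sum_{i>k}g_i^2/\sigma_+^2$. Fix $\epsilon'>0$ and apply the strong law of large numbers to this motion and to the partial sums of $\xi_i^2-1$. With probability at least $1-\epsilon'$,

$$|E_k|+|E_k'|\le\epsilon'\rho(k)+C_{\epsilon'}\sigma_+^2\quad\text{for all }k,$$

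where $C_{\epsilon'}$ does not depend on $g$. Now compare $\hat k$ with the minimizer of $\rho$ over $k\le m$, and take $\epsilon'$ small. Allowing $k>m$ lowers the minimum by at most $R^2m^{-2s}=o(1/T)$. □

This rule uses neither $s$, nor $R$, nor the controller. A known, causally invertible noise filter can also be handled: filter both signals by $H^{-1}$ and impose $\mathcal A(\alpha)$ on the filtered input.

## V. Extensions to General Noise and to Two Inputs

**Theorem V.1.** *Consider Model 2 or Model 3, with $s>5/2$.*

*(a) Under $\mathcal A(\alpha)$ with $0<\alpha<1$, we have $\mathcal R_T=T^{-1+1/(2s+1)+o(1)}$.*

*(b) Under $\mathcal B(\kappa)$ with $0<\kappa<1$, we have $\mathcal R_T=T^{-1+\kappa/(2s+1)+o(1)}$.*

The loss is caused by feedback. In Model 3 with inputs independent of the noise, least squares of order $m$ estimates $g_1$ with squared error $O(1/T)$, by (2) and conditioning on the inputs.

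### A. Upper bounds

In case (a), use (6).

In case (b), let $\phi$ be the first coordinate vector, and set

$$\beta=1+\kappa,\qquad t_0=\lceil T^{1-\kappa/(2s+1)}\rceil,\qquad D_t=\beta\max(t,t_0)I-V_t .$$

Define $w_t=x_t^\top\xi_t$, where

$$\xi_t=\frac{\phi}{\beta t_0}\quad(0\le t\le t_0),\qquad \xi_t=(D_{t-1}+\beta I)^{-1}D_{t-1}\xi_{t-1}\quad(t>t_0).$$

From the first time that $D_t\not\succeq0$, set $w_t=0$. This decision is predictable, and it never occurs under $\mathcal B(\kappa)$. Before that time, direct substitution gives

$$D_t\xi_t=D_{t-1}\xi_{t-1}-w_tx_t,\qquad w_t^2+\xi_t^\top D_t\xi_t\le\xi_{t-1}^\top D_{t-1}\xi_{t-1}.$$

Hence $\|w\|^2\le1/(\beta t_0)$ always, and $\phi-\sum_tw_tx_t=D_T\xi_T$ under $\mathcal B(\kappa)$.

That condition also gives $0\preceq D_t\preceq2\kappa tI$ for $t\ge t_0$. Therefore

$$|D_T\xi_T|\le\frac{2\kappa T}{\beta t_0}\prod_{t=t_0}^{T-1}\frac{2\kappa t}{2\kappa t+\beta}\le C\Big(\frac{t_0}T\Big)^{(1-\kappa)/(2\kappa)} .$$

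Insert these bounds in (4), with $\tilde\theta$ from (6), and use (2) and Chebyshev's inequality. With probability at least $3/4$, the squared error is at most

$$\frac C{t_0}+C\Big(\frac{t_0}T\Big)^{(1-\kappa)/\kappa}T^{-1+1/(2s+1)}\log T\le CT^{-1+\kappa/(2s+1)}\log T .$$

### B. An impossibility result

We prove the lower bound in (b), and then modify it for (a). At each moment after an initial period, the controller leaves one parameter direction almost unexcited. That direction moves as a martingale, far enough that the accumulated data are well conditioned.

Fix $0<\epsilon<1/(6s+3)$, and put

$$d=\lfloor T^{1/(2s+1)-3\epsilon}\rfloor,\quad D=\lceil dT^\epsilon\rceil,\quad D'=\lceil DT^\epsilon\rceil,\quad n=3D',\quad \sigma^2=d/T .$$

Then $n\le CT^{1/(2s+1)-\epsilon}\le CT^{1/6-\epsilon}$.

**A planar walk.** Fix $\kappa'\in(0,\kappa)$ and $q>1$ close to one. Define $0<\vartheta<\varphi<\pi/2$ and $\gamma>0$ by

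$$\kappa'+(q-1)e^{2\mathrm i\varphi}=\kappa'q\,e^{2\mathrm i\vartheta},\qquad q^\gamma=\frac{\cos(\varphi-\vartheta)}{\cos\varphi}. \tag{10}$$

Taking moduli shows that the first equation is solved by

$$\cos2\varphi=\frac{\kappa'^2(q+1)-(q-1)}{2\kappa'} .$$

As $q\downarrow1$, we have $\cos2\varphi\to\kappa'$ and $\vartheta\sim(q-1)\sin(2\varphi)/(2\kappa')$, so $\gamma\to(1-\kappa')/(2\kappa')$. Thus $\kappa'':=1/(1+2\gamma)$ can be made arbitrarily close to $\kappa$.

Set

$$t_0=Td^{-\kappa''},\qquad t_j=\frac{t_0q^{j-1}}{1-\kappa'}\ \ (j\ge1),\qquad p_*=\frac{T^{-\epsilon}}{\sqrt{t_0}} .$$

The times $t_j$ divide $(0,T]$ into $J=O(\log T)$ epochs. A vector $p\in\mathbb C^d$ starts at $p_*\mathbf 1$ and changes only at $t_1,t_2,\dots$. For $t\ge t_0$, let $\Gamma_l(t)$ be the time integral of $p_l/\bar p_l$ over $[t_0,t]$.

We maintain the following invariant just before each $t_j$, $j\ge1$. There is a unit complex number $\mu_l$ such that $\Gamma_l(t_j)=\kappa't_j\mu_l^2$ and $|\arg(p_l/\mu_l)|<\varphi$. It holds at $t_1$ with $\mu_l=1$.

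At time $t_j$, move $p_l$ parallel to $\mathrm i\mu_l$ to one of the two *targets* where $\arg(p_l/\mu_l)=\pm\varphi$. The targets lie on opposite sides of $p_l$. By (10), the invariant holds at $t_{j+1}$ with $\mu_le^{\pm\mathrm i\vartheta}$ in place of $\mu_l$. Every move after the first multiplies $|p_l|$ by $q^\gamma$. Hence, whichever targets are chosen,

$$|\Gamma_l(t)|\le\kappa't,\qquad p_*\le|p_l|\le Cp_*(T/t_0)^\gamma=CT^{-\epsilon}\sigma . \tag{11}$$

Between switching times, the first bound follows by convexity.

**Plants and controllers.** Identify $p$ with the step function equal to $p_l$ on $((l-1)\pi/d,\,l\pi/d)$, extended by $p(-\omega)=\overline{p(\omega)}$. Let

$$\ell=\lceil2/\epsilon\rceil,\qquad \chi(\omega)=\sin^{2\ell}(d\omega),\qquad \eta=T^{-\epsilon}p_* .$$

Write $[F]_k$ for the Fourier series of $F$ truncated to lags $-k,\dots,k$. Define two channel filters by their transfer functions:

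$$\mathcal Lp=\big(\zeta^{2D}[\chi p]_D,\ -\zeta^{2D+2D'}[\chi\bar p]_D\big),\qquad v_*=(\zeta^{2\ell d+1}\chi,\ 0),\qquad v(p)=\mathcal Lp+\eta v_* .$$

Their coefficients are real and supported on lags $1,\dots,n$. The map $\mathcal L$ is real linear, with $|\mathcal Lp|^2\le2|p|^2/d$, and $|v_*|\le1$. At lag one, $\mathcal Lp$ vanishes and $v_*$ equals $((-4)^{-\ell},0)$.

Choose smooth even functions $\psi,\tilde\psi\ge0$ with $\psi^2+\tilde\psi^2=1$ and $j$th derivatives $O(D^j)$. We require $\psi=0$ near the multiples of $\pi/d$, and $\psi=1$ at distance at least $1/D$ from them. Define the strictly causal filters

$$K=\zeta^{2D'}\Big[\frac{\psi\,\bar p}{p+\eta\zeta^{2\ell d+1-2D}}\Big]_{D'},\qquad L=\zeta^{2D'}[\tilde\psi]_{D'} .$$

Each function truncated above at a lag $k\le T$ has weak derivative of order $2\ell$ bounded by $C(kT^{-\epsilon})^{2\ell}$. Each truncation error is therefore at most $CT^{-3}$ in the supremum norm. Also, $\chi\le T^{-4}$ wherever $\psi\ne1$. Writing $v(p)=(B_p,A_p)$, we obtain

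$$\|B_pK+A_p\|_\infty+\|B_pL\|_\infty\le CT^{-3}, \tag{12}$$

$$K=\zeta^{2D'}\psi\,\bar p/p+O(T^{-\epsilon}),\qquad |K|^2+|L|^2=1+O(T^{-\epsilon}). \tag{13}$$

Both filters have lags at most $n$, so their coefficients have $\ell_1$ norm at most $C\sqrt n$.

Write $z_t=(u_t,y_t')$. In Model 2, $y'=y$. In Model 3, the second input $y'$ is fresh standard Gaussian white noise. Let $r$ be a further standard Gaussian white dither. In the initial epoch $(0,t_0]$, use $u=r$. In each later epoch, use

$$u=K*y'+L*r,$$

with the current value of $p$ and both filters started from rest.

**Lemma V.2.** *Suppose that $\theta$ is supported on lags $1,\dots,n$ and $|\theta|\le3\sigma$. Let the targets be chosen in any nonanticipating way. With probability at least $1-1/T$, condition $\mathcal B(\kappa)$ holds and*

$$\sum_t\big(x_{n,t}^\top v(p^{(t)})\big)^2\le CT^{-2\epsilon}, \tag{14}$$

*where $p^{(t)}$ is the value of $p$ in the epoch containing $t$.*

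*Proof.* Let $e'=e$ in Model 2 and $e'=y'$ in Model 3. Let $z^0$ be the signal obtained from the same filters with $e'$ in place of $y'$. We work on the event of Lemma II.1 for $(e',r)$.

Given the past at the start of its epoch, each $z_t^0$ is centered Gaussian with bounded covariance. We may therefore also assume $\max_t|z_t^0|\le C\sqrt{\log T}$, at a further cost of $T^{-2}$ in probability.

*Comparison with $z^0$.* In Model 3, $z=z^0$. In Model 2, fix $t$ and consider either the maximum norm on $[1,t]$ or the norm

$$\|a\|_*=\sup_{\mathcal I\subset[1,t]}\ \sup_\omega\Big|\sum_{j\in\mathcal I}a_j\zeta^j\Big| .$$

In both norms, the map $(y',r)\mapsto z$ has gain at most $CJ\sqrt n$. The map $z\mapsto y-e$ has gain at most $\sqrt n|\theta|\le3n/\sqrt T$. The product of these gains tends to zero, so

$$\|z-z^0\|\le CJ^2n^2T^{-1/2}\|(e,r)\| .$$

Thus $\max_t|z_t|\le\log T$ and $\|z-z^0\|_*=o(\sqrt t)$. By (3), it suffices to prove the Gram bounds for $z^0$ with $\kappa'+o(1)$ in place of $\kappa$.

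*Excitation.* Fix $t\ge\sqrt T$, $k\le t^\nu$, and a filter $(F_1,F_2)$ of order $k$ and unit norm. Call the first $k+n$ rows of each epoch transient.

On any interval within one epoch, the Fourier sum of the first component of $z^0$ equals $K$ times that of $e'$, plus $L$ times that of $r$, plus $O(n^{3/2}\log T)$. Here $(K,L)=(0,1)$ in the initial epoch. By (3) and Lemma II.1, the transient rows contribute at most

$$CJ^3(k+n^3)\log^2T=o(t)$$

to the quadratic form.

On the remaining rows of an epoch, the filter output is that of $(F_1K+F_2,\ F_1L)$ applied to $(e',r)$. Let $n_j$ be the number of samples of epoch $j$ up to time $t$, and let $K_j$ be its filter. Lemma II.1 and (13) show that the quadratic form equals

$$t+2\,\mathrm{Re}\int F_1\bar F_2\sum_jn_jK_j+o(t).$$

By (11) and (13), $|\sum_jn_jK_j|\le\kappa't+o(t)$ at every frequency. Since $2\int|F_1F_2|\le1$, the Gram bounds follow.

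*Proof of (14).* The initial epoch contributes at most $2t_0|v(p_*\mathbf 1)|^2\le Ct_0p_*^2=CT^{-2\epsilon}$. The first $2n$ rows of the later epochs contribute at most $CJn^2\sigma^2\log^2T\le T^{-2\epsilon}$ in total. On every other row,

$$x_{n,t}^\top v(p)=\big((B_pK+A_p)*y'+(B_pL)*r\big)_t ,$$

which is $O(T^{-2})$ by (12). □

**Two hypotheses.** Identify $\mathbb C^d$ with $\mathbb R^{2d}$. For a sign $\varsigma=\pm1$, draw

$$P\sim N(\varsigma p_*\mathbf 1,\ \sigma^2I),\qquad \theta=\mathcal LP+\varsigma\eta v_* .$$

Then $g_1=\varsigma\eta(-4)^{-\ell}$. With probability tending to one, $|P|^2\le3d\sigma^2$. In that case $|\theta|\le3\sigma$, and $\theta\in\Theta$ because $n^{2s}d/T\to0$.

It remains to choose the targets so that the data do not reveal $\varsigma$. Call *public* the signals $z,y,r$ and everything announced below. Let $X=P-\varsigma p$, with the current value of $p$.

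The controller keeps a public pair $(\hat X,\Sigma)$, initially $(0,\sigma^2I)$. After each output it applies the Kalman update for the observation equation

$$y_t=x_{n,t}^\top\mathcal LX+e_t . \tag{15}$$

In particular, $\Sigma^{-1}$ increases by $\mathcal L^\top x_{n,t}x_{n,t}^\top\mathcal L$.

Put $\bar\tau=\sigma^2/\log^2T$. At each $t_j$, $j\ge1$, let $E$ be the $2d\times d$ matrix whose $l$th column is the direction $\mathrm i\mu_l$ in coordinate $l$. Its columns are orthonormal. If $\Sigma\succ\bar\tau I$, then $N(\hat X,\Sigma)$ is the law of

$$X'+\varsigma E\,\mathsf B(\bar\tau), \tag{16}$$

where $\mathsf B$ is a standard Brownian motion in $\mathbb R^d$ and $X'\sim N(\hat X,\Sigma-\bar\tau EE^\top)$ is independent of it. The controller, which knows $P$ and $\varsigma$, uses a Skorokhod embedding:

1. It draws $\mathsf B$ from its conditional law given that (16) equals the actual $X$.
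2. For each $l$, it finds the first time $\tau_l$ at which $p_l+\mathrm i\mu_l\mathsf B_l(\tau_l)$ is a target.
3. It moves to these targets, announces them and the $\tau_l$, and replaces $\Sigma$ by $\Sigma-E\,\mathrm{diag}(\tau_l)E^\top$.

If $\Sigma\not\succ\bar\tau I$, or if some coordinate reaches no target by time $\bar\tau$, the controller announces failure and takes the $+\varphi$ targets from then on. For each fixed $(P,\varsigma)$ this is a feedback law. By Lemma V.2, it forms an admissible pair with $\theta$ whenever $|P|^2\le3d\sigma^2$.

**Lemma V.3.** *The laws of the public data under $\varsigma=1$ and $\varsigma=-1$ are at total variation distance $o(1)$.*

*Proof.* Consider an *ideal* experiment with the same prior and controller, in which the outputs are generated by (15). In the real experiment, the conditional mean of $y_t$ has the additional term $\varsigma x_{n,t}^\top v(p^{(t)})$.

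*The two experiments are close.* Introduce a third experiment that follows the ideal equation while the partial sum in (14), including its current term, is at most $CT^{-2\epsilon}$. Afterwards it follows the real equation. The Kullback–Leibler divergence of the real experiment from the third is at most $CT^{-2\epsilon}/2$. By Pinsker's inequality and Lemma V.2, the threshold is crossed in the third experiment with probability $o(1)$. The real and ideal experiments are therefore at distance $o(1)$. In particular, $V_{n,T}\preceq2TI$ with ideal probability $1-o(1)$.

*The ideal experiment hides the sign.* We claim that, until failure, $X$ has conditional law $N(\hat X,\Sigma)$ given the public history, and that the law of this history does not depend on $\varsigma$.

Both statements hold initially. They are preserved by each observation (15), since its regressor is public, and by each draw of fresh noise.

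At a switch, the induction hypothesis and the sampling rule give $(X,\mathsf B)$ the joint law in (16). Thus, given the public history, $\mathsf B$ is a standard Brownian motion under either sign, and the announcement has the same law under both. After a successful switch, the new value of $X$ is

$$X'+\varsigma E\big(\mathsf B_l(\bar\tau)-\mathsf B_l(\tau_l)\big)_{l\le d}.$$

By the strong Markov property, applied to each coordinate, its conditional law is $N(\hat X,\Sigma-E\,\mathrm{diag}(\tau_l)E^\top)$. This proves the claim.

*Failure is unlikely.* On the event $V_{n,T}\preceq2TI$ we have $\mathcal L^\top V_{n,T}\mathcal L\preceq4\sigma^{-2}I$. By induction, at a time $t$ after $j\le J$ successful switches,

$$\Sigma^{-1}\preceq(1+1/J)^j\big(\sigma^{-2}I+\mathcal L^\top V_{n,t}\mathcal L\big)\preceq14\sigma^{-2}I .$$

Indeed, under this bound a switch replaces $\Sigma$ by at least $(1-14/\log^2T)\Sigma$, and $(1-14/\log^2T)^{-1}\le1+1/J$. So $\Sigma\succ\bar\tau I$ at every switch.

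By (11), the two targets are at most $CT^{-\epsilon}\sigma$ apart. A Brownian motion stays between them for time $\bar\tau$ with probability at most $C\exp(-T^{2\epsilon}/(C\log^2T))$. A union bound over the at most $dJ$ motions finishes the proof. □

**Completion of the proof of Theorem V.1.** An estimate with error less than $\eta4^{-\ell}$ determines $\varsigma$. By Lemma V.3, every estimator fails to achieve this with probability at least $1/2-o(1)$, averaged over the two priors. Inadmissible pairs have prior probability $o(1)$. Hence, for large $T$,

$$\mathcal R_T\ge16^{-\ell}\eta^2=16^{-\ell}\,T^{-1-4\epsilon}d^{\kappa''}\ge C^{-1}T^{-1+\kappa''/(2s+1)-7\epsilon}.$$

Letting $\epsilon\to0$ and $\kappa''\to\kappa$ proves (b).

For (a), put $\kappa=1-\alpha$ and make three changes. Take $t_0=(\kappa-\kappa')T/2$, take $p_*=T^{-\epsilon}\sigma$, and use the filters $K,L$ for $p=p_*\mathbf 1$ in the initial epoch too.

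Since $T/t_0$ is bounded, we still have $|p_l|\le CT^{-\epsilon}\sigma$. The initial epoch now contributes to (14) only as the later ones do. It adds at most $t_0+o(T)$ to $|\sum_jn_jK_j|$, and $\kappa'T+t_0=(\kappa+\kappa')T/2$. The Gram bounds therefore hold at $t=T$, which gives both $\mathcal A(\alpha)$ and $V_{n,T}\preceq2TI$. Lemma V.3 is unchanged, and so

$$\mathcal R_T\ge16^{-\ell}\,T^{-1-4\epsilon}d\ge C^{-1}T^{-1+1/(2s+1)-7\epsilon}.\qquad\square$$

The filters and the dither are public in this construction. Both lower bounds thus remain valid when they are recorded and given to the estimator.

## VI. Conclusion

For smooth impulse responses with one input and white Gaussian noise, closed loop data satisfying $\mathcal A(\alpha)$ are asymptotically at least as informative as a white open loop experiment of power $\alpha$. Order selection then needs no decay envelope. With an unknown noise spectrum or a second input, the worst case error for a single Markov parameter grows by a power of $T$, and Theorem V.1 gives that power.

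The results are asymptotic, and neither the tuning constants nor the threshold $s>5/2$ has been optimized. The lower bounds use a switching rule that depends on the plant. Whether the same exponents hold for a known rule that sees only the outputs remains open.
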